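\documentclass[journal,draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mb}{\mathbf}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A Sharp Resolution Threshold for Collaborative Decoding with Random Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collaborative decoding of $L$ Reed-Solomon codes on the unit circle is the problem of locating $t$ spikes with vector amplitudes from $M$ noisy low-frequency Fourier coefficients. For fixed $L$ and independent amplitudes in $\R^L$ with uniform directions and magnitudes uniform in $[1,2]$, we show that stable location has a sharp threshold at separation $(1+1/L)/M$. At any fixed factor above the threshold, an efficient decoder amplifies small noise by only $\exp(O(\sqrt{\log t}))$ with high probability. At any fixed factor below it, for off-grid locations and $t\le M/3$, every estimator has error $\Omega(1/(M\log^2(1/\nu)))$ at all small noise levels $\nu$ down to $e^{-\Omega(t)}$. In the same off-grid setting, the order $\sqrt{\log t}$ is optimal for separations between the threshold and $2/M$. For a single complex snapshot with random phases, the threshold is $3/(2M)$ rather than the worst-case value $2/M$. For Polynomial codes on randomly assigned roots of unity with $N-K=\Omega(N)$, we deduce that $(1-\varepsilon)\frac{L}{L+1}(N-K)$ Gaussian errors are corrected with high probability from outputs of accuracy $N^{-O(1)}$.
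\end{abstract}

\section{Introduction and Main Result}
We ask how much noise a collaborative decoder can tolerate. In distributed matrix multiplication with a Polynomial code~\cite{yu}, each of $N$ workers returns one value of a matrix polynomial with $K$ coefficients, and each value has $L$ entries. Subramaniam, Heidarzadeh and Narayanan~\cite{shn} observed that these values form an interleaved Reed-Solomon (RS) codeword. Using collaborative decoding~\cite{kl,bky,ssb}, they showed that $t\le\frac{L}{L+1}(N-K)$ workers with Gaussian errors can be identified in exact arithmetic. Their experiments indicate that numerical stability improves with $L$, but they give no bound.

If the evaluation points lie on the unit circle, the $M=N-K$ syndromes have the form
\begin{equation}\label{eq:model}
\mb y_k=\sum_{i=1}^t \mb e_i\,e^{2\pi\ii kx_i}+\mb w_k\in\CC^L ,
\end{equation}
where $k$ runs over $M$ consecutive integers. Here the $x_i\in\TT=\R/\mathbb Z$ are the error locations, the $\mb e_i$ are the error values (amplitudes), and the $\mb w_k$ are noise. When the $x_i$ range over the whole circle, recovering them is the super-resolution problem~\cite{cfg} with $L$ snapshots.

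The stability of this problem depends on how closely the locations are packed. Suppose that they are at least $a/M$ apart. Two extreme cases are understood. For one snapshot with worst-case amplitudes, Moitra~\cite{moitra} proved a sharp threshold at $a=2$: inverse polynomial noise is tolerable above it, and exponentially small noise is required below it. For $L\ge t$ and a well-conditioned amplitude matrix, subspace methods are controlled by a single Vandermonde matrix~\cite{lzgl,hl}, which is well conditioned for $a>1$. Between these cases, convex methods are seen numerically to resolve closer spikes as $L$ grows, but their guarantees require $a>2$ for every $L$~\cite{yx,fg}. To our knowledge, no stability guarantee was known for any $a<2$ when $L$ is fixed and $t$ grows.

We determine the threshold for every $L$. Fix $L$ and $a$, and center the frequencies at zero. Let the $\mb e_i\in\R^L$ be independent, with uniform directions and with magnitudes uniform in $[1,2]$. Let $\nu$ be the noise level.
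\begin{enumerate}
\item If $a>1+1/L$, then for every separated set of locations, with high probability, an efficient decoder has location error at most $\nu\exp(O(\sqrt{\log t}))/M$, provided that $\nu\le\exp(-C\sqrt{\log t})$ (Theorem~\ref{thm:upper}). The theorem also covers Gaussian amplitudes, and sets that obey a density bound in place of this separation.
\item If $a<1+1/L$ and $t\le M/3$, then every estimator has error $\Omega(1/(M\log^2(1/\nu)))$ on some separated set, for $e^{-ct}\le\nu\le c$ (Theorem~\ref{thm:lower}).
\item If $a<2$ and $t\le M/3$, the same lower bound holds for $\exp(-c\sqrt{\log t})\le\nu\le c$ (Theorem~\ref{thm:lower}). Thus for $1+1/L<a<2$, the best possible noise amplification is $\exp(\Theta(\sqrt{\log t}))$.
\end{enumerate}
Section~\ref{sec:cons} draws three consequences. Under white noise of fixed variance, with $C\log M\le t\le M/3$, the attainable error jumps at the threshold from at most $M^{-3/2+o(1)}$ to at least $M^{-1-o(1)}$. A complex snapshot counts as two real ones, so random phases alone move Moitra's threshold from $a=2$ to $a=3/2$. Finally, for Polynomial codes on randomly assigned roots of unity with linear redundancy, a $1-\varepsilon$ fraction of the radius of~\cite{shn} is attained from outputs of inverse polynomial accuracy. In comparison, the bounds of~\cite{fc,rt} concern worst-case erasures and are polynomial for a constant number of them, and the noisy decoding in~\cite{bh} stays within half the minimum distance.

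The value $1+1/L$ is suggested by a parameter count. Each spike has $L+1$ real unknowns, and an arc of length $\ell$ supplies about $LM\ell$ real measurements. The global form of this count is classical for noiseless identifiability~\cite{bm,wz}, and the local form is in the spirit of Landau's density theorem~\cite{landau}. The decoder is also classical: it is MUSIC~\cite{music} with spatial smoothing~\cite{swk}. The accuracy of such smoothed subspace methods is known to depend on the least singular value of a Khatri-Rao matrix (see, e.g.,~\cite{yang}). It is also known that specially chosen directions let vector-valued exponentials be $L$ times denser than scalar ones~\cite{bkm}. Our contributions are a bound on that singular value for \emph{random} directions up to the critical density (Theorem~\ref{thm:stack}), and the converse. The factor $\exp(\sqrt{\log t})$ is caused by rare runs of nearly parallel amplitudes, much like Lifshitz tails of random operators~\cite{kirsch}.

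The converse uses the continuum of possible locations. It does not say that $\frac{L}{L+1}(N-K)$ is a limit on a known grid, where exact arithmetic allows more~\cite{bcpzz}. We also do not treat the critical value $a=1+1/L$, or the real evaluation points used in the experiments of~\cite{shn}.

\section{Review of Polynomial Codes and Vandermonde Matrices}
\subsection{Notation}
Matrices and vectors are written in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\smin(\mb A)=\min_{\|\mb v\|=1}\|\mb A\mb v\|$. Let $\omega(x)=e^{2\pi\ii x}$, and let $|x|$ be the distance from $x\in\TT$ to $0$. A \emph{polynomial} of degree at most $d$ on $\TT$ is a function $\sum_{k=0}^dp_k\omega(kx)$. A set is \emph{$\Delta$-separated} if its points are pairwise at distance at least $\Delta$.

The location error $\mathrm{err}(\hat X,X)$ is the minimum, over bijections between $\hat X$ and $X$, of the largest distance between matched points. It is infinite if the sizes differ. The letters $c$ and $C$ denote small and large positive constants. They depend only on parameters declared fixed, and may change from line to line.

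\subsection{Polynomial Codes}\label{sec:poly}
In a Polynomial code, the $K$ blocks of the desired product $\mb A^{\mathsf T}\mb B$ are the coefficients of a polynomial $\mb C(z)$ of degree less than $K$. We view its values as vectors of length $L$, and use the evaluation points $\omega(j/N)$, $0\le j<N$. The master receives
\[
\mb R_j=\mb C(\omega(j/N))+\mb E_j+\mb Z_j ,
\]
where $\mb E_j=\mb 0$ unless the worker is faulty, and $\mb Z_j$ is round-off noise. For $1\le k\le N-K$, the codeword contributes nothing to $\mb y_k=\sum_j\mb R_j\omega(kj/N)$. Hence these syndromes have the form~\eqref{eq:model}, with locations $j/N$.

\subsection{The Large Sieve}
The inequality of Montgomery and Vaughan~\cite{mv} states that for $\Delta$-separated points $x_i$,
\begin{equation}\label{eq:sieve}
(P-\Delta^{-1})\|\mb v\|^2\le\sum_{k=0}^{P-1}\Big|\sum_iv_i\omega(kx_i)\Big|^2\le(P+\Delta^{-1})\|\mb v\|^2 .
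\end{equation}
If $P>\Delta^{-1}$, it follows that any vector $\mb v$ of values at these points is interpolated by a polynomial of degree less than $P$. The minimum-norm interpolant is linear in $\mb v$ and satisfies
\begin{equation}\label{eq:interp}
\sum_k|p_k|\le\sqrt{P/(P-\Delta^{-1})}\;\|\mb v\| .
\end{equation}
We also use the kernel $K_r(x)=r^{-1}\sum_{k=0}^{r-1}\omega(kx)$, for which $K_r(0)=1$ and $|K_r(x)|\le\min\{1,(2r|x|)^{-1}\}$.

\section{Error and Noise Models}
\begin{definition}
For $b\ge1$, a set $X\subset\TT$ is \emph{$(D,b,\gamma)$-regular} if it is $\gamma/M$-separated and every closed arc of length $\ell$ contains at most $DM\ell+b$ of its points.
\end{definition}
An $a/M$-separated set is $(1/a,1,a)$-regular. The condition $a>1+1/L$ therefore corresponds to $D<L/(L+1)$.

\begin{definition}
The directions $\mb u_i=\mb e_i/\|\mb e_i\|$ are \emph{$\Gamma$-spread} if they are independent and $\mathbb E|\mb g^{\mathsf T}\mb u_i|^{-1/2}\le\Gamma$ for every $i$ and every unit vector $\mb g\in\CC^L$. In the \emph{isotropic model}, the directions are uniform on the unit sphere of $\R^L$, the magnitudes are uniform in $[1,2]$, and all of these are independent.
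\end{definition}
Uniform real directions are $\Gamma$-spread with $\Gamma$ depending only on $L$. Indeed, the real or the imaginary part of $\mb g$ has norm at least $1/\sqrt2$, and a coordinate of a uniform unit vector has a finite absolute moment of order $-1/2$. This covers the isotropic model and independent standard Gaussian errors.

We measure the noise by
\[
\|\mb w\|_*=\sup_{x\in\TT}\Big\|\frac1M\sum_k\mb w_k\omega(-kx)\Big\|\le\max_k\|\mb w_k\| .
\]
The upper bound assumes only $\|\mb w\|_*\le\nu$, and the lower bound uses noise with $\max_k\|\mb w_k\|\le\nu$. Both results therefore hold for either norm. The noise may depend on the amplitudes.

Shifting the range of $k$ multiplies each $\mb e_i$ by a fixed phase, which preserves $\Gamma$-spreadness. In Sections~\ref{sec:alg} and~\ref{sec:upper} we may thus take $0\le k<M$.

\section{Decoding Algorithm}\label{sec:alg}
Let $\mb v_P(x)=M^{-1/2}(\omega(kx))_{0\le k<P}$. Let $\mb V_P(X)$ be the matrix with columns $\mb v_P(x_i)$, and let $\bPhi_\rho(X)$ be the matrix with columns $\mb v_\rho(x_i)\otimes\mb u_i$. The squared norm $\|\bPhi_\rho(X)\mb v\|^2$ is the sum over $l$ of $\|\mb V_\rho(X)(v_iu_i^{(l)})_i\|^2$. Therefore
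\begin{equation}\label{eq:compare}
\smin(\bPhi_\rho(X))\ge\smin(\mb V_\rho(X)),\qquad\|\bPhi_\rho(X)\|\le\|\mb V_\rho(X)\| .
\end{equation}

Given $D<L/(L+1)$, put
\begin{equation}\label{eq:split}
\kappa_0=\tfrac12\big(1-D-D/L\big),\qquad P=\lceil(D+\kappa_0)M\rceil,\qquad\rho=M+1-P\ge(D/L+\kappa_0)M .
\end{equation}
The stacked syndrome matrix $\mb S$ is the $P\times\rho L$ matrix with entry $y^{(l)}_{k+j}/M$ in row $k$ and column $(j,l)$. Without noise it equals
\begin{equation}\label{eq:factor}
\mb S_0=\mb V_P(X)\operatorname{diag}(\|\mb e_i\|)\,\bPhi_\rho(X)^{\mathsf T}.
\end{equation}
Peterson's algorithm, as used in~\cite{shn}, solves for one error locator of degree $t$. Algorithm~\ref{alg} uses the whole space of locators of degree less than $P$, and looks for their common zeros.

\begin{algorithm}
\caption{Collaborative subspace decoder}\label{alg}
\textbf{Input}: the syndromes, the parameters $\nu,D,\gamma$, and a finite set of candidate locations\\
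\textbf{Output}: a set $\hat X$
\begin{algorithmic}[1]
\State Form $\mb S$, and let $\hat t$ be the number of its singular values that exceed $\nu$.
\State Let $\hat\bPi$ project onto the orthogonal complement of the top $\hat t$ left singular vectors.
\For{$i=1,\dots,\hat t$}
\State Add to $\hat X$ a remaining candidate $x$ that minimizes $\|\hat\bPi\mb v_P(x)\|$.
\State Delete all candidates within distance $\gamma/(2M)$ of $x$.
\EndFor
\end{algorithmic}
\end{algorithm}

We say that the candidates have \emph{mesh $h$} if each $x_i$ is within $h/M$ of a candidate. A grid of $O(M/h)$ points always suffices. For a code, the $N$ evaluation points have mesh $0$. The cost is one singular value decomposition and $O(M^2)$ operations per candidate. We treat the decoder's own linear algebra as exact.

\section{Analysis of Stability Above the Threshold}\label{sec:upper}
In this section $L$, $\Gamma$, $\gamma>0$, $D\in[0,1]$ and $\kappa\in(0,1]$ are fixed.

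\subsection{Deterministic Estimates}
The three lemmas below are quantitative interpolation results of Ingham-Beurling type. We prove them because we need their dependence on $b$.

\begin{lemma}\label{lem:loc}
Let $X$ be $(D,b,\gamma)$-regular with $b\le cM$. For every $x_0\in\TT$ there is a polynomial $p$ of degree at most $(D+\kappa)M$ that vanishes on $X$ and satisfies
\[
\sup|p|\le1,\qquad|p(x_0)|\ge e^{-Cb}\min\{1,M\dist(x_0,X)\}.
\]
\end{lemma}
\begin{proof}
Assume $x_0\notin X$. If $D=0$, replace both $D$ and $\kappa$ by $\kappa/2$. Fix $\varepsilon>0$ with $\frac{1+\varepsilon}{1-\varepsilon}D+4\varepsilon\le D+\kappa$, and let $J=\lceil b/\varepsilon\rceil$. For small $c$ we have $J\le\varepsilon M$. List $X$ in cyclic order starting from $x_0$. Call the first $J$ and the last $J$ points \emph{near}, and divide the others into $J$ classes by their index modulo $J$.

Adjoin $x_0$ to one class. Each closed arc between consecutive points of the resulting set contains more than $J$ points of $X$. So this set is $\Delta$-separated with $\Delta=(1-\varepsilon)J/(DM)$. Apply~\eqref{eq:interp} with $P=\lceil(1+\varepsilon)/\Delta\rceil$ and rescale. This gives a polynomial of degree at most $(1+\varepsilon)/\Delta$ that is bounded by $1$, vanishes on the class, and has modulus at least $c$ at $x_0$.

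For a near point $x_j$ at distance $d_j$ from $x_0$, use the factor $\frac12(1-\omega(k_j(x-x_j)))$, where
\[
k_j=\min\{\lceil\varepsilon M/J\rceil,\lfloor1/(2d_j)\rfloor\}.
\]
Its modulus at $x_0$ is $\sin(\pi k_jd_j)\ge\min\{2\varepsilon Md_j/J,1/2\}$. Number the near points by increasing distance. Then $d_1\ge\dist(x_0,X)$, and $d_j\ge(j-1)\gamma/(2M)$ by separation. The product of these moduli is therefore at least
\[
\frac cJ\min\{1,M\dist(x_0,X)\}\prod_{j=1}^{2J}\frac{cj}J\ge e^{-CJ}\min\{1,M\dist(x_0,X)\}.
\]
Let $p$ be the product of all the factors. The classes contribute degree at most $\frac{1+\varepsilon}{1-\varepsilon}DM$, and the near points at most $2\varepsilon M+2J\le4\varepsilon M$.
\end{proof}

\begin{lemma}\label{lem:glue}
There is a constant $c_0>0$ with the following property. Let $X$ be $\gamma/M$-separated. Suppose that for each $i$ there is a polynomial $\mb p_i$ of degree at most $d$, whose values are row vectors in $\CC^L$, such that
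\[
\sup\|\mb p_i\|\le G,\qquad\mb p_i(x_i)\mb u_i=1,\qquad|\mb p_i(x_j)\mb u_j|\le c_0\quad(j\ne i).
\]
Then $\smin(\bPhi_\rho(X))\ge c_0/G$ for all $\rho>d+\kappa M$.
\end{lemma}
\begin{proof}
Let $F=K_r^2$ with $r=\lceil\kappa M/2\rceil$. It has degree at most $\kappa M$, and $|F(x)|\le\min\{1,(\kappa M|x|)^{-2}\}$. Hence, for a constant $C_0$,
\begin{equation}\label{eq:fejer}
\sup_x\sum_i|F(x-x_i)|\le C_0,\qquad\int_\TT|F|\le C_0/M .
\end{equation}
Set $c_0=1/(2C_0)$ and $\mb q_i(x)=F(x-x_i)\mb p_i(x)$. Let $\mb Q$ have entries $\mb q_i(x_j)\mb u_j$. The absolute row and column sums of $\mb Q-\mb I$ are at most $1/2$, so $\|\mb Q\mb v\|\ge\|\mb v\|/2$ for every $\mb v$.

Let $\mb f(x)=\sum_{k<\rho}\omega(-kx)\sum_jv_j\mb u_j\omega(kx_j)$. Then $\int\|\mb f\|^2=M\|\bPhi_\rho(X)\mb v\|^2$. Since $\deg\mb q_i<\rho$, we also have $(\mb Q\mb v)_i=\int\mb q_i\mb f$. The Cauchy-Schwarz inequality and~\eqref{eq:fejer} give
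\[
\|\mb Q\mb v\|^2\le\frac{G^2C_0}M\sum_i\int|F(x-x_i)|\,\|\mb f(x)\|^2dx\le G^2C_0^2\|\bPhi_\rho(X)\mb v\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vand}
Let $X$ be $(D,b,\gamma)$-regular with $b\le cM$, and let $P\ge(D+\kappa)M$. Then $\smin(\mb V_P(X))\ge e^{-Cb}$. Moreover, for every $x_0$, the distance from $\mb v_P(x_0)$ to the column space of $\mb V_P(X)$ is at least $e^{-Cb}\min\{1,M\dist(x_0,X)\}$.
\end{lemma}
\begin{proof}
We use the preceding lemmas with $\kappa/3$ in place of $\kappa$. For the first claim, apply Lemma~\ref{lem:loc} to the set $X\setminus\{x_i\}$ and the point $x_i$. Rescale the resulting polynomials and apply Lemma~\ref{lem:glue} with $L=1$.

For the second claim, take $p$ from Lemma~\ref{lem:loc}. By~\eqref{eq:fejer}, the coefficient row vector of $F(x-x_0)p(x)$ has norm at most $\sqrt{C_0/M}$. It annihilates $\mb V_P(X)$, and its product with $\mb v_P(x_0)$ is $M^{-1/2}p(x_0)$.
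\end{proof}

\subsection{The Stacked Matrix with Random Directions}
Lemma~\ref{lem:vand} needs about $DM$ frequencies. We show that about $DM/L$ suffice for $\bPhi_\rho$.

We first treat a window of $n$ points. A determinant estimate alone would give a bound that is exponentially small in $n$. We improve it by noting that a near-null vector with many significant entries can be multiplied by polynomials to produce many near-null vectors.

\begin{lemma}\label{lem:window}
Let $W$ be $(D,b,\gamma)$-regular with $|W|\le n$, where $b\le\beta\le cM$ and $\beta\le n\le M$. Let $\rho=\lceil(D/L+2\kappa)M\rceil$. If the directions are $\Gamma$-spread, then with probability at least $1-e^{-\beta n}$,
\[
\smin(\bPhi_\rho(W))\ge\exp(-C\sqrt{\beta n}).
\]
\end{lemma}
\begin{proof}
Let $\rho_1=\lceil(D/L+\kappa)M\rceil$.

\emph{Step 1: There are few small singular values.} Let $\mathcal V$ be the product of the singular values of $\bPhi_{\rho_1}(W)$. It is the norm of the exterior product of the columns, and this exterior product is multilinear in the directions.

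Number $W$ in cyclic order, and color its points by their index modulo $L$. An arc with $r$ points of $W$ has at most $r/L+2$ points of each color, so each color class is $(D/L,b+2,\gamma)$-regular. Suppose for the moment that each direction is the standard basis vector of its color. Then $\bPhi_{\rho_1}(W)$ is block diagonal up to permutations, and Lemma~\ref{lem:vand} gives $\mathcal V\ge e^{-C\beta n}$.

Now reveal the random directions one at a time. Let $\mathcal V_j$ be the maximum of $\mathcal V$ over all complex unit vectors in the positions after $j$, with the first $j$ directions as revealed. We have shown that $\mathcal V_0\ge e^{-C\beta n}$. Given the first $j-1$ directions, take vectors attaining $\mathcal V_{j-1}$ and a unit linear functional that norms the resulting exterior product. Varying only the $j$th vector gives a linear functional on $\CC^L$ of norm at least $\mathcal V_{j-1}$. Hence $\mathcal V_j\ge\mathcal V_{j-1}|\mb g^{\mathsf T}\mb u_j|$ for a unit vector $\mb g$ that depends only on the earlier directions.

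It follows that $\mathbb E\,\mathcal V^{-1/2}\le\Gamma^n\mathcal V_0^{-1/2}$. By Markov's inequality, $\mathcal V\ge e^{-C\beta n}$ with probability at least $1-e^{-\beta n}$. Assume this event. All singular values are at most $C$, by~\eqref{eq:sieve} and~\eqref{eq:compare}. Therefore, for every $\lambda>0$,
\begin{equation}\label{eq:count}
\bPhi_{\rho_1}(W)\text{ has at most }C\beta n/\lambda\text{ singular values in }[0,e^{-\lambda}].
\end{equation}

\emph{Step 2: A near-null vector is nearly sparse.} Let $\lambda=C_1\sqrt{\beta n}$, where the constant $C_1$ will be chosen last. Suppose that a unit vector $\mb v$ satisfies $\|\bPhi_\rho(W)\mb v\|\le e^{-3\lambda}$. Let $U$ be the set of points where $|v_j|>e^{-\lambda}$, and let $P'=\lfloor\kappa M\rfloor$. A greedy choice gives a $2/P'$-separated subset $U'\subseteq U$ with $|U'|\ge c|U|$.

For $\mb z\in\CC^{U'}$, let $p$ be the minimum-norm polynomial of degree less than $P'$ with $p(x_j)=z_j/v_j$ on $U'$. By~\eqref{eq:interp}, $\sum_r|p_r|\le\sqrt2e^\lambda\|\mb z\|$. The vector $\mb v^{\mb z}=(v_jp(x_j))_{x_j\in W}$ is linear in $\mb z$ and agrees with $\mb z$ on $U'$.

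Block $k$ of $\bPhi_{\rho_1}(W)\mb v^{\mb z}$ is the sum over $r$ of $p_r$ times block $k+r$ of $\bPhi_\rho(W)\mb v$. All these blocks exist because $\rho_1+P'-1\le\rho$. Thus
\[
\|\bPhi_{\rho_1}(W)\mb v^{\mb z}\|\le\sqrt2e^{-2\lambda}\|\mb z\|\le e^{-\lambda}\|\mb v^{\mb z}\|
\]
on a space of dimension $|U'|$. By~\eqref{eq:count}, $|U|\le C\sqrt{\beta n}/C_1$.

\emph{Step 3: A nearly sparse vector is not near-null.} The set $U$ is $(0,|U|+1,\gamma)$-regular. Since $\sqrt{\beta n}\le M$, Lemma~\ref{lem:vand} applies to it when $C_1$ is large. Together with~\eqref{eq:compare}, it gives
\[
\smin(\bPhi_\rho(U))\ge e^{-C(|U|+1)}\ge e^{-\lambda/4}.
\]
The part of $\mb v$ outside $U$ has norm at most $\sqrt ne^{-\lambda}\le e^{-\lambda/2}$. Consequently
\[
e^{-3\lambda}\ge\|\bPhi_\rho(W)\mb v\|\ge e^{-\lambda/4}(1-e^{-\lambda/2})-Ce^{-\lambda/2}.
\]
Since $\lambda\ge C_1$, this is false for large $C_1$. Hence $\smin(\bPhi_\rho(W))>e^{-3\lambda}$.
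\end{proof}

The loss in Lemma~\ref{lem:window} is subexponential in the size of the window. A polynomial cutoff gains an exponential factor, so the windows can be joined.

\begin{theorem}\label{thm:stack}
Let $X$ be a $(D,b,\gamma)$-regular set of $t\ge1$ points with $\Gamma$-spread directions. Let $0<\delta<1$, and suppose that
\begin{equation}\label{eq:beta}
\beta:=b+\sqrt{\log(t/\delta)}\le cM .
\end{equation}
If $\rho\ge(D/L+\kappa)M$, then $\smin(\bPhi_\rho(X))\ge e^{-C\beta}$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $\kappa'=\kappa/5$ and $R=C_2\beta$, where $C_2\ge1$ is a constant to be chosen. The set $W_i$ of points within distance $R/M$ of $x_i$ has size at most $2DR+b\le n:=3R$. By choosing $c$ after $C_2$, we ensure that $n\le M$. Apply Lemma~\ref{lem:window} with $\kappa'$ to every $W_i$. The total failure probability is at most $te^{-\beta n}\le te^{-\beta^2}\le\delta$.

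Outside this event, take the row indexed by $x_i$ of the pseudoinverse of the matrix for $W_i$. It defines a polynomial $\mb g_i$ of degree at most $(D/L+2\kappa')M$ such that $\mb g_i(x_i)\mb u_i=1$, and $\mb g_i(x_j)\mb u_j=0$ at the other points of $W_i$. By the Cauchy-Schwarz inequality,
\[
\sup\|\mb g_i\|\le G:=\exp(C\sqrt{C_2}\,\beta),
\]
where $C$ does not depend on $C_2$. Put
\[
\mb p_i(x)=K_{\lceil M/R\rceil}(x-x_i)^{\lfloor\kappa'R\rfloor}\,\mb g_i(x).
\]
This polynomial has degree at most $(D/L+3\kappa')M$ and is bounded by $G$. At points of $X\setminus W_i$ its norm is at most $G\,2^{-\lfloor\kappa'C_2\beta\rfloor}$, which is below $c_0$ for large $C_2$. Lemma~\ref{lem:glue}, applied with $\kappa'$, completes the proof.
\end{proof}

\subsection{Accuracy of the Decoder}
\begin{theorem}\label{thm:upper}
Fix $L,\Gamma,\gamma$ and $D<L/(L+1)$. Let $X$ be a $(D,b,\gamma)$-regular set of $t\ge1$ points with $\Gamma$-spread directions, and assume~\eqref{eq:beta}. With probability at least $1-\delta$ over the directions, the following holds for all magnitudes $\|\mb e_i\|\ge1$ and all noise with $\|\mb w\|_*\le\nu$. If the candidates have mesh $h$ and $\nu+h\le e^{-C\beta}$, then Algorithm~\ref{alg} returns $t$ points and
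\[
\mathrm{err}(\hat X,X)\le e^{C\beta}(\nu+h)/M .
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:split}, \eqref{eq:factor}, Lemma~\ref{lem:vand} and Theorem~\ref{thm:stack}, with probability at least $1-\delta$ the matrix $\mb S_0$ has rank $t$, and its $t$th singular value is at least $s_0=e^{-C\beta}$. Its column space is then that of $\mb V_P(X)$. Let $\bPi$ project onto the orthogonal complement of this space.

Identify vectors $\mb f\in\CC^P$ and $\mb g\in\CC^{\rho L}$ with a scalar polynomial $f(x)$ and a vector polynomial $\mb g(x)$. Then
\[
\mb f^{\mathsf T}(\mb S-\mb S_0)\mb g=\int_\TT f(x)\,\mb g(x)^{\mathsf T}\frac1M\sum_k\mb w_k\omega(-kx)\,dx .
\]
Hence $\|\mb S-\mb S_0\|\le\nu$. Our hypothesis gives $s_0>2\nu$, so $\hat t=t$. Also $\|\hat\bPi\mb S_0\|\le\|\hat\bPi\mb S\|+\nu\le2\nu$. As the two projections have equal rank,
\[
\|\hat\bPi-\bPi\|=\|\hat\bPi(\mb I-\bPi)\|\le\eta:=2\nu/s_0 .
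\]
We have $\|\mb v_P(x)\|\le1$ and $\|\mb v_P'(x)\|\le2\pi M$. With Lemma~\ref{lem:vand}, this gives
\[
e^{-Cb}\min\{1,M\dist(x,X)\}-\eta\le\|\hat\bPi\mb v_P(x)\|\le2\pi M\dist(x,X)+\eta .
\]

Let $r=e^{Cb}(2\pi h+2\eta)$. If the constant in the hypothesis is large enough, then $r<\min\{1,\gamma/4\}$. As long as some candidate within $h/M$ of $X$ remains, the selected point has value at most $2\pi h+\eta$. It therefore lies within $r/M$ of some $x_i$. The deletion step removes every candidate within $r/M$ of this $x_i$, and none within $r/M$ of another point of $X$. Thus the $t$ steps match the $t$ points, each with error at most $r/M$.
\end{proof}

If $D<1/2$, one can choose $P$ as for $L=1$ and use~\eqref{eq:compare} in place of Theorem~\ref{thm:stack}. The conclusion then holds with $\beta=b$ for all directions. In particular, the amplification is bounded when $a>2$.

\section{Analysis of Instability Below the Threshold}\label{sec:lower}
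We first show that a run of $n$ closely spaced spikes is described, up to an exponentially small error, by fewer numbers than it has parameters. We then show that these numbers leave the locations uncertain. The second step uses the linearity of the key equation of collaborative decoding: the locators consistent with given syndromes form an affine space.

\subsection{A Run of Spikes}
In the next lemma, positions are measured in units of $1/M$.

\begin{lemma}\label{lem:run}
Fix $L_0\ge1$, $1<a_1<1+1/L_0$ and $0<\tau<(a_1-1)/4$, and let $n\ge C$. Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_i$ uniform in
\[
I_i=a_1\big(i-\tfrac{n+1}2\big)+[-\tau,\tau].
\]
Independently, let $\mb e_1,\dots,\mb e_n\in\R^{L_0}$ follow the isotropic model. If $L_0=1$, condition on any pattern of signs. There is a statistic $\mb s$ of the positions and amplitudes with the following properties.
\begin{enumerate}
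\item[(a)] For $|f|\le1/2$, the sum $\sum_i\mb e_i\omega(f\xi_i)$ is within $e^{-cn}$ of a function of $f$ and $\mb s$.
\item[(b)] Every estimator $\hat\xi(\mb s)$ satisfies $\Pr(\max_i|\hat\xi_i-\xi_i|\le r)\le Cn^2r$ for all $r>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$ with $(1+\varepsilon)(1+2\varepsilon)a_1<1+1/L_0$. Put
\[
T=(1+\varepsilon)a_1n,\qquad m=\lceil(\tfrac12+\varepsilon)T\rceil,\qquad d=2m+1 .
\]
For large $n$ we have $0<L_0(d-n)<n$. Let $\alpha_i=\tan(\pi\xi_i/T)$, and let $\mb s$ consist of
\[
\mb s_k=\sum_i\mb e_i(1+\alpha_i^2)^{-m}\alpha_i^k\in\R^{L_0},\qquad0\le k<d .
\]
For $|j|\le m$ we have $\omega(j\xi_i/T)=(1+\ii\alpha_i)^{m+j}(1-\ii\alpha_i)^{m-j}(1+\alpha_i^2)^{-m}$. So $\mb s$ determines the sums
\begin{equation}\label{eq:periodic}
\sum_i\mb e_i\omega(j\xi_i/T),\qquad|j|\le m .
\end{equation}

\emph{Proof of (a).} Let $\varphi$ be the indicator of $[-T/2,T/2]$ convolved with the centered Gaussian density of variance $n$. Then $\sum_{j\in\mathbb Z}\varphi(\xi+jT)=1$. For $|\xi|\le a_1n/2$, the $T$-periodic function
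\[
\sum_{j\in\mathbb Z}\varphi(\xi+jT)\,\omega(f(\xi+jT))
\]
differs from $\omega(f\xi)$ by at most $2(1-\varphi(\xi))\le4e^{-\varepsilon^2n/8}$. Its $j$th Fourier coefficient has modulus at most $\exp(-2\pi^2n(j/T-f)^2)$. Dropping the terms with $|j|>m$ therefore changes it by at most $e^{-cn}$. Since $\sum_i\|\mb e_i\|\le2n$, a linear combination of the sums~\eqref{eq:periodic} gives the required approximation.

\emph{Proof of (b), Step 1: Coordinates.} Let $\theta\in\R^{(L_0+1)n}$ consist of $\mb s_0,\dots,\mb s_{n-1}$ and the $n$ non-leading coefficients of the locator $\Lambda(z)=\prod_i(z-\alpha_i)$. On ordered positions in $(-T/2,T/2)$, the map $(\xi,\mb e)\mapsto\theta$ is a diffeomorphism onto an open set. Its derivative is block triangular with Vandermonde determinants on the diagonal, so its Jacobian is
\[
J=\prod_{i<j}|\alpha_i-\alpha_j|^{1+L_0}\prod_i\frac{d\alpha_i}{d\xi_i}(1+\alpha_i^2)^{-mL_0}.
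\]

Let $\Omega$ be the support of our distribution. Let $\Omega^+$ be the set where $\dist(\xi_i,I_i)\le1/n$ and $1-1/n\le\|\mb e_i\|\le2+1/n$, with the same signs if $L_0=1$. The density of $\theta$ on $\Omega$ is a constant multiple of $J^{-1}\prod_i\|\mb e_i\|^{1-L_0}$. Let $\psi$ be its extension to $\Omega^+$ by the same formula. Then $\int_{\Omega^+}\psi\,d\theta\le(1+C/n)^{2n}\le C$.

On $\Omega^+$ we have
\[
|\alpha_i|\le C,\qquad c/n\le d\alpha_i/d\xi_i\le C/n,\qquad|\alpha_i-\alpha_j|\ge c/n ,
\]
and hence $|\partial\log J/\partial\xi_i|\le Cn$. So $\psi$ changes by a bounded factor if every position moves by at most $n^{-2}$ and every amplitude by at most $1/n$.

\emph{Step 2: A volume-preserving flow that fixes $\mb s$.} For any $\theta\in\R^{(L_0+1)n}$, define $\mb s_n,\dots,\mb s_{d-1}$ by the key equations
\begin{equation}\label{eq:key}
\sum_{j=0}^n\Lambda_j\mb s_{k+j}=\mb 0,\qquad0\le k<d-n ,
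\end{equation}
where $\Lambda_n=1$. These vectors are polynomials in $\theta$, and they agree with the earlier definition on $\Omega^+$.

The system $\sum_{j<n}\mu_j\mb s_{k+j}=\mb 0$, $0\le k<d-n$, has fewer than $n$ scalar equations. Choose a largest minor of its matrix that is not identically zero in $\theta$, add one more column, and take cofactors. This gives a solution $\mu(z)=\sum_{j<n}\mu_jz^j$ whose coefficients are polynomials in $\mb s$, and which is nonzero for almost every $\theta$.

For $h\in\R$, let $\Psi_h$ replace $\Lambda$ by $\Lambda+h\mu$ and keep $\mb s_0,\dots,\mb s_{n-1}$. The new locator satisfies~\eqref{eq:key} with the same $\mb s$. Thus $\Psi_h$ fixes $\mb s$ and $\mu$, and $\Psi_h\Psi_{h'}=\Psi_{h+h'}$. The Jacobian determinant of $\Psi_h$ is a polynomial in $(h,\theta)$. Its reciprocal is also a polynomial, because $\Psi_{-h}$ is the inverse map. So the determinant is constant, and setting $h=0$ shows that it equals $1$.

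\emph{Step 3: Short orbits.} Let a dot denote the derivative in $h$, and put $v(\theta)=n\max_i|\dot\alpha_i|$. This is comparable to $\max_i|\dot\xi_i|$. It is positive when $\mu\ne0$, since $\dot\alpha_i=-\mu(\alpha_i)/\Lambda'(\alpha_i)$ and $\deg\mu<n$.

The product $\prod_i(z-\alpha_i)$ is affine in $h$. Differentiating it twice and setting $z=\alpha_i$ gives Calogero's equation~\cite{calogero},
\[
\ddot\alpha_i=2\dot\alpha_i\sum_{j\ne i}\frac{\dot\alpha_j}{\alpha_i-\alpha_j}.
\]
Hence $|\ddot\alpha_i|\le Cnv|\dot\alpha_i|$ on $\Omega^+$.

The sums~\eqref{eq:periodic} are constant along the flow, so $\|\sum_i\dot{\mb e}_i\omega(j\xi_i/T)\|\le Cnv$ for $|j|\le m$. The points $\xi_i/T$ are $(a_1-4\tau)/T$-separated, where $a_1-4\tau>1$, and $d\ge T$. Therefore~\eqref{eq:sieve} gives $\|\dot{\mb e}_i\|\le Cnv$.

Now let $\theta\in\Omega$ with $\mu\ne0$, and let $0\le h\le H(\theta):=c/(n^2v(\theta))$. By these derivative bounds and continuity, each $\dot\alpha_i$ keeps its sign and changes by a factor of at most $2$. The positions move by at most $n^{-2}$ and the amplitudes by at most $1/n$, so the orbit stays in $\Omega^+$. Moreover,
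\begin{equation}\label{eq:move}
\max_i|\xi_i(\Psi_h\theta)-\xi_i(\theta)|\ge c\,h\,v(\theta).
\end{equation}

\emph{Step 4: Averaging along orbits.} Let $\mathcal G\subseteq\Omega$ be the set where $\mu\ne0$ and the estimator has error at most $r$. Then
\[
\Pr(\mathcal G)=\int_{\mathcal G}\int_0^{H(\theta)}\frac{\psi(\theta)}{H(\theta)}\,dh\,d\theta .
\]
For each $h$, substitute $\theta'=\Psi_h\theta\in\Omega^+$, which preserves volume. By Steps 1 and 3, the integrand is at most $Cn^2v(\theta')\psi(\theta')$.

Suppose that $h_1<h_2$ both occur for the same $\theta'$. Then $\Psi_{-h_1}\theta'$ and $\Psi_{-h_2}\theta'$ lie in $\mathcal G$ and have the same $\mb s$, so their positions differ by at most $2r$. Applying~\eqref{eq:move} at $\Psi_{-h_2}\theta'$ gives $h_2-h_1\le Cr/v(\theta')$. Consequently $\Pr(\mathcal G)\le Cn^2r\int_{\Omega^+}\psi\le Cn^2r$.
\end{proof}

\subsection{The Converse}
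\begin{theorem}\label{thm:lower}
Fix $L\ge1$ and $a>0$. Let $M$ be odd, let $|k|\le(M-1)/2$ in~\eqref{eq:model}, let $t\le M/3$, and let the amplitudes be isotropic. Assume one of the following:
\begin{enumerate}
\item[(i)] $a<1+1/L$ and $e^{-ct}\le\nu\le c$;
\item[(ii)] $a<2$ and $e^{-c\sqrt{\log t}}\le\nu\le c$.
\end{enumerate}
For every estimator, possibly randomized, there are an $a/M$-separated set $X$ of $t$ points and a noise with $\max_k\|\mb w_k\|\le\nu$, determined by $X$ and the amplitudes, such that
\[
\Pr\Big(\mathrm{err}(\hat X,X)\ge\frac c{M\log^2(1/\nu)}\Big)\ge\frac34 .
\]
\end{theorem}
\begin{proof}
Let $L_0=L$ in case (i), and $L_0=1$ in case (ii). Fix $a_1<1+1/L_0$ and $\tau>0$ with $a_1-4\tau>\max\{a,1\}$. Draw the $x_i$ independently, with $x_i$ uniform in $(a_1i+[-\tau,\tau])/M$. Since $t\le M/3$, the set $X$ is $a/M$-separated on $\TT$. Let $n=\lceil C\log(1/\nu)\rceil$.

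\emph{Case (i):} Here $n\le t$. Condition on the estimator's randomness, on all spikes after the first $n$, and, if $L=1$, on the signs. Up to a known translation, the first $n$ spikes are as in Lemma~\ref{lem:run}, observed at the frequencies $f=k/M$. By part (a), a noise of size $e^{-cn}\le\nu$ turns all the data into a function of $\mb s$.

Estimate $x_i$ by the point of $\hat X$ nearest to $a_1i/M$. If $\mathrm{err}(\hat X,X)\le r/M$ with $r\le1/4$, this is the point matched to $x_i$. By part (b), this event has probability at most $1/8$ when $r=c/n^2$.

\emph{Case (ii):} If $L=1$, this follows from case (i). Otherwise, split the indices into $\lfloor t/n\rfloor$ disjoint runs of $n$ consecutive indices. Call a run \emph{aligned} if all its directions are within $e^{-n}$ of the first standard basis vector. For small $c$ we have $Ln^2\le\frac12\log t$, so a run is aligned with probability at least $e^{-Ln^2}\ge t^{-1/2}$. Hence some run is aligned with probability at least $7/8$.

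Condition on the estimator's randomness, on all directions, and on all spikes outside the first aligned run. A noise of size $2ne^{-n}$ makes the directions in that run equal to the basis vector. The positions and magnitudes in the run are still distributed as in Lemma~\ref{lem:run}, with $L_0=1$ and positive signs. The argument of case (i) now applies, with total noise $2ne^{-n}+e^{-cn}\le\nu$.

In both cases, the error is at most $c/(Mn^2)$ with probability at most $1/4$, on average over $X$. Some fixed $X$ therefore has this property.
\end{proof}

At the smallest permitted $\nu$, the ratio $M\cdot\mathrm{err}/\nu$ is $e^{\Omega(t)}$ in case (i) and $\exp(\Omega(\sqrt{\log t}))$ in case (ii). Thus neither the density $L/(L+1)$ nor the order $\sqrt{\log t}$ in Theorem~\ref{thm:upper} can be improved.

\section{Consequences}\label{sec:cons}
\subsection{White Noise}
\begin{corollary}\label{cor:white}
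Fix $L$, $a$ and $\sigma>0$. Let $M$ be odd, the frequencies centered, the amplitudes isotropic, and $C\log M\le t\le M/3$. Let the noise entries be circular complex Gaussians of variance $\sigma^2$, independent of each other and of the amplitudes. As $M\to\infty$:
\begin{enumerate}
\item[(i)] If $a>1+1/L$, then for every $a/M$-separated set, Algorithm~\ref{alg} with polynomially many candidates has error at most $M^{-3/2+o(1)}$ with probability $1-o(1)$.
\item[(ii)] If $a<1+1/L$, then every estimator has error at least $c/(M\log^2M)$ with probability at least $2/3$ on some $a/M$-separated set.
\end{enumerate}
\end{corollary}
\begin{proof}
A Gaussian tail bound on a grid of $O(M)$ points, together with Bernstein's inequality for trigonometric polynomials, gives $\|\mb w\|_*\le C\sqrt{(\log M)/M}$ with probability $1-o(1)$. For (i), use this value for both $\nu$ and $h$ in Theorem~\ref{thm:upper}, with $\delta=1/M$.

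For (ii), regard the addition of white noise as part of a randomized estimator, and apply Theorem~\ref{thm:lower} with $\nu=1/M$. The perturbation it supplies has total Euclidean norm at most $M^{-1/2}$. Removing it changes the law of the noisy data by $o(1)$ in total variation.
\end{proof}

\subsection{Complex Amplitudes}
Suppose that the frequencies are centered, and that $\mb e_i\in\CC^{L'}$ is isotropic as a vector in $\R^{2L'}$. As in forward-backward smoothing~\cite{pk}, form
\[
\tfrac12(\mb y_k+\overline{\mb y_{-k}}),\qquad\tfrac1{2\ii}(\mb y_k-\overline{\mb y_{-k}}).
\]
These are the syndromes of the real amplitudes $(\operatorname{Re}\mb e_i,\operatorname{Im}\mb e_i)$, and $\|\mb w\|_*$ is unchanged. Conversely, syndromes of those real amplitudes determine the $\mb y_k$, with noise larger by a factor of at most $\sqrt2$. So Theorems~\ref{thm:upper} and~\ref{thm:lower} apply with $L=2L'$, and the threshold is $a=1+1/(2L')$. For one snapshot with random phases it is $a=3/2$.

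\subsection{Polynomial Codes with Inexact Workers}
\begin{corollary}\label{cor:code}
Fix $\varepsilon,\gamma\in(0,1)$. Consider the code of Section~\ref{sec:poly} with $N\ge C$, $N-K\ge\gamma N$, and any $L\ge1$. Assign the evaluation points to the workers uniformly at random. Let a fixed set of
\[
t\le(1-\varepsilon)\frac L{L+1}(N-K)
\]
workers have errors with independent real standard Gaussian entries, independent of the assignment. Suppose that every entry of every $\mb Z_j$ has modulus at most a known $\zeta\le N^{-C}$. With probability at least $1-3/N$, a polynomial-time decoder identifies the faulty workers exactly and recovers every entry of $\mb A^{\mathsf T}\mb B$ within $N^C\zeta$. The constant $C$ depends only on $\varepsilon$ and $\gamma$.
\end{corollary}
\begin{proof}
We locate the errors from the first $L_1=\min\{L,\lceil2/\varepsilon\rceil\}$ entries of each output. Put
\[
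D_0=(1-\tfrac\varepsilon2)\frac{L_1}{L_1+1},\qquad D=(1-\tfrac\varepsilon4)\frac{L_1}{L_1+1}.
\]
Then $t\le D_0M$. The case $t=0$ is immediate, so assume $t\ge1$.

The number $Y$ of faulty points among $r$ consecutive grid points is hypergeometric, with mean at most $rD_0M/N$. By~\cite{hoeffding}, its moment generating function is at most that of the corresponding binomial variable. Hence $\mathbb Ee^{sY}\le\exp((e^s-1)rD_0M/N)$ for $s>0$. Fix $s$ with $(e^s-1)D_0\le sD$. Then
\[
\Pr(Y\ge rDM/N+u)\le e^{-su}.
\]
A union bound over the $N^2$ grid arcs shows that $X$ is $(D,C\log N,\gamma)$-regular with probability at least $1-1/N$. Also with probability at least $1-1/N$, the first entry of every error has modulus at least $N^{-2}$.

Scale the syndromes by $N^2$, and apply Theorem~\ref{thm:upper} with $\delta=1/N$, $h=0$ and $\nu=N^3\sqrt{L_1}\,\zeta$. Here $\beta=O(\log N)$. For $\zeta\le N^{-C}$ the location error is below $1/N$, so $\hat X=X$.

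By Lemma~\ref{lem:vand}, $\smin(\mb V_M(X))\ge N^{-O(1)}$. Least squares applied to each of the $L$ syndrome sequences therefore recovers the error values within $N^{O(1)}\zeta$. After subtracting them, an inverse discrete Fourier transform gives the coefficients of $\mb C(z)$ with the same accuracy.
\end{proof}

\end{document}
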